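# Local Mass Determines When Diffusion Models Can Overfit Benignly

Claude

*Autonomous unpublished manuscript*

## Abstract

Farghly et al. (2026) proved that a diffusion model cannot have small train and test losses unless the sample size exceeds $(8\sqrt d\,\sigma)^{-d'/2}$. Here $\sigma$ is a sufficiently small noise level, $d$ is the ambient dimension and $d'$ is the lower Rényi dimension of the data. In this work, we replace that necessary condition by a characterization. For every data distribution with a finite second moment, every sample size and every non-decreasing time-weighting, we determine the least possible sum of the two losses up to a factor $4\log 2$ and an explicit terminal term. We then bound it on both sides by the Gaussian-weighted mass around a data point, at two radii which we prove optimal. The resulting sample size bound holds at every noise level, does not involve $d$, and grows with the required accuracy. We deduce that the critical exponent is the local dimension, obtain sharp rates for manifold data, and find the exact trade-off between the losses below the threshold. Finally, we show when these limits are reached by scores computed from the data alone.

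## 1 Introduction

Diffusion models generate data by running a noising process backwards, using a score function fitted by least squares (Ho et al., 2020; Song et al., 2021b). In supervised least squares, a model can interpolate its training set and still predict well, which is called *benign overfitting* (Bartlett et al., 2020). In score matching, the exact minimizer of the training loss reproduces the training set. This raises the question of whether fitting and generalizing are compatible at all.

Farghly et al. (2026) gave an answer that applies to every architecture. They showed that small empirical and population losses force $n\ge(8\sqrt d\,\sigma)^{-d'/2}$. Later work has described harmful overfitting in random feature models (Urfin et al., 2026) and in the lazy regime (Latourelle-Vigeant et al., 2026). To our knowledge, the bound above remains the best one that is valid for all score functions and general data.

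It leaves several questions open. It applies only below a noise level that depends on the distribution, and it is trivial when $\sigma\ge1/(8\sqrt d)$. Under the likelihood weighting, it does not increase when smaller losses are demanded. It also has no converse, so it does not tell us when benign overfitting is possible. *We settle these questions by computing the least possible sum of the two losses.* Roughly, this sum is the fraction of the data distribution that has few training points within distance of order $\sigma$. The relevant distance is $\sigma$, even though the noise moves each point by about $\sigma\sqrt d$.

Our contributions are as follows.

- In Section 3, we express the optimal sum of the losses through a Jensen–Shannon divergence and estimate it from both sides with universal constants (Theorem 3.1). This gives a non-asymptotic, dimension-free strengthening of the theorem of Farghly et al. (Corollary 3.1).
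- In Section 4, we identify the critical exponent for general distributions and the order of the sample complexity for regular ones. Below the threshold, we show that the train loss $a$ and test loss $b$ trade off along the curve $e^{-a}+e^{-b}=1$.
- In Section 5, we attain these bounds without knowledge of the data distribution, up to the risk of any given density estimator. For regular data above the threshold, the empirical score is already optimal in order.

**Notations.** We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathscr J(p\|q)=\int\|\nabla\log(p/q)\|^2p$. The binary entropy is $h(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$. The density of $\mathrm N(0,r^2\mathrm I_d)$ is $g_r$, and $B(x,\rho)$ is a closed ball. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

## 2 Background

We use the setting of Farghly et al. (2026). The dataset is $S=(Z_1,\dots,Z_n)\sim\nu^{\otimes n}$, and $Z\sim\nu$ is independent of $S$. Throughout, $\nu$ is a probability measure on $\mathbb R^d$ with $v:=\mathbb E\|Z-\mathbb EZ\|^2<\infty$.

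**Noising process.** Let $\kappa\ge0$ and $\mathrm dX_t=-\kappa X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$. The transition density $p_{t|0}(\cdot|x)$ is that of $\mathrm N(\alpha_tx,\sigma_t^2\mathrm I_d)$, where $\alpha_t=e^{-\kappa t}$ and $\sigma_t^2=(1-\alpha_t^2)/\kappa$, or $\sigma_t^2=2t$ if $\kappa=0$. We measure noise in the units of the data by
$$r_t:=\sigma_t/\alpha_t .$$
The density of $X_t$ is denoted by $p_t$ when $X_0\sim\nu$, and by $\hat p_t$ when $X_0$ is drawn uniformly from $S$. Given a score $s$, the sampler solves $\mathrm d\widehat Y_t=(\kappa \widehat Y_t+2s(T-t,\widehat Y_t))\,\mathrm dt+\sqrt2\,\mathrm dB_t$ from a Gaussian law $q_0$. Its law at time $t$ is $q_t$.

**Score matching.** The population and empirical explicit score matching losses are
$$\mathscr L(s,t)=\int\|s(t,\cdot)-\nabla\log p_t\|^2p_t,\qquad \widehat{\mathscr L}(s,t)=\int\|s(t,\cdot)-\nabla\log\hat p_t\|^2\hat p_t .$$
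For $0<\epsilon<T$ and a weighting $w:[\epsilon,T]\to\mathbb R_+$, we set $\mathscr L(s,w)=\int_\epsilon^T\mathscr L(s,t)w(t)\,\mathrm dt$, and likewise for $\widehat{\mathscr L}$. The standard choices are the likelihood (ELBO) weighting $w_{\rm E}\equiv1$ and the variance weighting $w_{\rm V}(t)=\sigma_t^2$.

Non-decreasing weightings are taken right-continuous, and $\mathrm dw$ denotes the measure on $[\epsilon,T]$ that gives mass $w(t)$ to $[\epsilon,t]$. In particular, $\mathrm dw_{\rm E}$ is the Dirac mass at $\epsilon$.

Our object of study is
$$\mathcal R_n(w):=\inf_{\hat s}\ \mathbb E\big[\widehat{\mathscr L}(\hat s,w)+\mathscr L(\hat s,w)\big].$$
The infimum runs over all measurable random scores, which may depend on both $S$ and $\nu$. Lower bounds on $\mathcal R_n$ therefore apply to every architecture and algorithm.

**The known bound.** Theorem 3.1 of Farghly et al. (2026) reads as follows. Let $w$ be non-decreasing, let $T$ and $d$ be large, let $\eta_0\le w(T)/32$, and set $\delta=\inf\{t:w(t)\ge32\eta_0\}$. Suppose that $\mathbb E\widehat{\mathscr L}(\hat s,w)\le\eta_0$ and that
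$$\mathbb E\mathscr L(\hat s,w)\le\eta_0,\quad\text{or}\quad\mathbb E\mathscr L(\hat s,w_{\rm E})\le\tfrac1{32},\quad\text{or}\quad\mathrm{KL}(p_\delta\|q_{T-\delta})\le\tfrac1{32}.$$
If $\delta$ is small enough, then
$$n\ge(8\sqrt d\,\sigma_\delta)^{-d'/2},\tag{1}$$
where $d'$ is the lower Rényi dimension of $\nu$ (Appendix A.1).

## 3 Sharp limits of overfitting in diffusion models

We first solve the optimization problem that defines $\mathcal R_n$, and then estimate its value.

### 3.1 Warm-up: A Jensen–Shannon identity

For $\lambda\in(0,1)$, let $m_t=\lambda\hat p_t+(1-\lambda)p_t$ and consider the Jensen–Shannon divergence (Lin, 1991)
$$\mathrm{JS}_\lambda(t):=\lambda\,\mathrm{KL}(\hat p_t\|m_t)+(1-\lambda)\,\mathrm{KL}(p_t\|m_t)\in[0,h(\lambda)].$$
The next lemma, proved in Appendix B.1, combines a completion of squares with the de Bruijn identity for this divergence (Sánchez-Moreno et al., 2012).

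**Lemma 3.1.** *For every dataset, $\mathrm{JS}_\lambda$ is non-increasing and absolutely continuous on $[\epsilon,T]$. For every measurable $w\ge0$ and every score $s$,*
$$\lambda\widehat{\mathscr L}(s,w)+(1-\lambda)\mathscr L(s,w)=\int_\epsilon^Tw(t)\Big(-\mathrm{JS}_\lambda'(t)+\int\|s(t,\cdot)-\nabla\log m_t\|^2m_t\Big)\mathrm dt .$$

The best compromise between the two losses is thus the score of the mixture $m_t$, whatever the weighting.

*Remark 3.1.* It follows that $\mathcal R_n(w)\le2\log2\cdot\sup w$ in every dimension. For a score chosen independently of $S$, Lemma 3.1 of Farghly et al. (2026) bounds the expected sum of the losses at time $t$ from below by $\frac12\mathbb E\mathscr J(\hat p_t\|p_t)$. For non-atomic $\nu$, the time integral of that quantity diverges as $\epsilon\to0$. The Fisher information bound therefore cannot be extended to data-dependent scores.

### 3.2 Matching bounds under time-integration

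It remains to estimate $J_n(t):=2\,\mathbb E\,\mathrm{JS}_{1/2}(t)$. We use the likelihood ratio of a single noised point and the *local mass* of $\nu$:
$$L_t:=\frac{p_{t|0}(X_t|X_0)}{p_t(X_t)}\quad(X_0\sim\nu),\qquad K_r(x):=\int e^{-\|x-z\|^2/(2r^2)}\,\nu(\mathrm dz).$$
One can read $nK_r(x)$ as the expected number of training points within distance about $r$ of $x$. Define
$$\varphi_n(u):=\frac{1-u}{1+(2n-1)u},\qquad\Theta_n(t):=\mathbb E\,\varphi_n(1/L_t),\qquad\Phi_n(r):=\mathbb E\,\varphi_n(K_r(Z)).$$
The value $\varphi_n(K_r(x))$ is near $1$ when $nK_r(x)\ll1$ and near $0$ when $nK_r(x)\gg1$. The following is our main result.

**Theorem 3.1.** *For all $d\ge1$, $n\ge1$ and $t>0$,*
$$\tfrac16\Phi_n(2r_t)\le\tfrac12\Theta_n(t)\le J_n(t)\le2\log2\;\Theta_n(t)\le2\log2\;\Phi_n\big(r_t/\sqrt2\big).\tag{2}$$
*For every non-decreasing weighting $w$,*
$$\mathcal R_n(w)=\int J_n\,\mathrm dw-w(T)J_n(T),\qquad0\le J_n(T)\le v/r_T^2.\tag{3}$$
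*In particular,*
$$\frac16\int\Phi_n(2r_t)\,\mathrm dw(t)-\frac{w(T)\,v}{r_T^2}\ \le\ \mathcal R_n(w)\ \le\ 2\log2\int\Phi_n\big(r_t/\sqrt2\big)\,\mathrm dw(t).$$

The inner bounds in (2) differ by the factor $4\log2<2.78$, and $v/r_T^2$ decays exponentially in $T$ when $\kappa>0$. The outer bounds depend only on distances between data points. Neither of their radii can be improved.

**Proposition 3.1** (Optimality of the radii). *Fix $t>0$, and let $d$, $n$ and $\nu$ vary. If $0<c<2$, then $J_n(t)/\Phi_n(cr_t)$ can be arbitrarily small. If $c>1/\sqrt2$, it can be arbitrarily large.*

We now return to the three conditions behind (1). Write $\overline K_r:=\mathbb EK_r(Z)$.

**Corollary 3.1.** *Let $w$ be non-decreasing, let $\delta\in[\epsilon,T]$ satisfy $w(\delta)>0$, and let $a,b>0$. Suppose that $\mathbb E\widehat{\mathscr L}(\hat s,w)\le a\,w(\delta)$ and that one of the following holds:*
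$$\text{(i) }\mathbb E\mathscr L(\hat s,w)\le b\,w(\delta),\qquad\text{(ii) }\mathbb E\mathscr L(\hat s,w_{\rm E})\le b,\qquad\text{(iii) }\mathbb E\,\mathrm{KL}(p_\delta\|q_{T-\delta})\le b.$$
*Set $\tau=v/r_T^2$ in cases (i) and (ii), and $\tau=\mathbb E\,\mathrm{KL}(\hat p_T\|q_0)$ in case (iii). If $a+b+\tau\le\eta<1/6$, then $\Phi_n(2r_\delta)\le6\eta$ and*
$$n\ \ge\ \Big(\frac1{12\eta}-\frac12\Big)\Big(\frac1{\overline K_{2r_\delta}}-1\Big).\tag{4}$$

*Remark 3.2.* The hypotheses of (1) correspond to $a=b=1/32$, and the horizon $T$ used in its proof gives $\tau\le1/32$. Hence (4) yields $n\ge\frac7{18}(1/\overline K_{2r_\delta}-1)$. Since $\overline K_r\le r^{d'-o(1)}$ as $r\to0$ (Appendix A.1), this implies (1). The exponent $d'-o(1)$ can also be extracted from the proof of Farghly et al. What (4) adds is the removal of $\sqrt d$, the factor $1/\eta$, and validity at all noise levels.

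The difference matters at realistic scales. With $d=3072$ and $\kappa=1$, the right side of (1) is at most one for every $\delta\ge10^{-5}$. By contrast, for a standard Gaussian on a $k$-dimensional subspace, $1/\overline K_{2r}=(1+1/(2r^2))^{k/2}$. So (4) is exponential in $k$ at every fixed noise level.

The proofs are in Appendix B.1. The lower bound has two main steps. A test function that is additive over the training points relates $J_n$ to $\Theta_n$. A second draw from the posterior of $X_0$ given $X_t$ then relates $\Theta_n$ to the local mass, without any bound on the length of the noise vector.

## 4 Fine-grained analysis of the threshold

### 4.1 The critical exponent

The Rényi dimension averages ball masses before taking a logarithm, so a small dense region can determine it. Theorem 3.1 leads instead to the lower and upper local dimensions $\underline d_\nu(x)$ and $\overline d_\nu(x)$, recalled in Appendix A.1.

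**Proposition 4.1.** *Fix $\nu$ and $T$. Let $\epsilon\to0$ and $n\to\infty$ with $\log n/\log(1/\sigma_\epsilon)\to\gamma\in(0,\infty)$. Then*
$$2\log2\;\nu(\underline d_\nu>\gamma)\le\liminf\mathcal R_n(w_{\rm E})\le\limsup\mathcal R_n(w_{\rm E})\le2\log2\;\nu(\overline d_\nu\ge\gamma).$$

If the local dimension equals $k$ almost everywhere, the limit drops from $2\log2$ to $0$ at $\gamma=k$. One always has $\underline d_\nu\ge d'$ almost everywhere, and the gap can be as large as $d$. For example, take the density proportional to $\|x\|^{-d}\log^{-2}(1/\|x\|)$ on $B(0,1/2)$. It gives mass $\log2/\log(1/\rho)$ to $B(0,\rho)$, so $d'=0$ and (1) reads $n\ge1$. Its local dimension is $d$ almost everywhere, so the true threshold is $\sigma_\epsilon^{-d+o(1)}$.

### 4.2 Sharp rates for regular data

**Assumption 4.1.** The support of $\nu$ has diameter at most $1$. There are $k>0$ and $A\ge1$ such that $A^{-1}\rho^k\le\nu(B(x,\rho))\le A\rho^k$ for all $x$ in the support and all $\rho\in(0,1]$.

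After rescaling, this covers densities bounded above and below on a compact $k$-dimensional manifold. From now on, constants hidden in $\lesssim$ and $\asymp$ depend only on $k$ and $A$.

**Proposition 4.2.** *Suppose that Assumption 4.1 holds and $\kappa=1$. There is $c=c(k,A)>0$ such that, if $r_\epsilon\le c$ and $r_T\ge1/c$, then for all $n\ge1$,*
$$\mathcal R_n(w_{\rm E})\asymp1\wedge\frac1{n\sigma_\epsilon^k},\qquad\mathcal R_n(w_{\rm V})\asymp\frac1n\begin{cases}\rho_n^{2-k},&k>2,\\ \log(e/\rho_n),&k=2,\\ 1,&k<2,\end{cases}$$
*where $\rho_n=\sigma_\epsilon\vee n^{-1/k}$.*

The table gives the resulting sample size at which both losses can be brought below a small $\eta$.

| Weighting | Necessary, by (1) | Necessary and sufficient, up to constants |
|---|---|---|
| ELBO | $(8\sqrt d\,\sigma_\epsilon)^{-k/2}$ | $\eta^{-1}\sigma_\epsilon^{-k}$ |
| Variance, $k>2$ | $\big(64d\,(\sigma_\epsilon^2\vee32\eta)\big)^{-k/4}$ | $\eta^{-1}(\sigma_\epsilon^2\vee\eta)^{1-k/2}$ |

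### 4.3 The trade-off below the threshold

When data are scarce, we can describe the two losses separately.

**Proposition 4.3.** *For any $\nu$, $n$ and $\hat s$, the losses $a=\mathbb E\widehat{\mathscr L}(\hat s,w_{\rm E})$ and $b=\mathbb E\mathscr L(\hat s,w_{\rm E})$ satisfy*
$$e^{-a}+e^{-b}\le e^{\Delta},\qquad\Delta:=\sqrt{n\overline K_{2r_\epsilon}/2}+\frac v{2r_T^2}.$$
*Conversely, for each $\lambda\in(0,1)$, the score $\nabla\log m_t$ has $e^{-a}\ge\lambda$ and $e^{-b}\ge1-\lambda$.*

As $\Delta\to0$, the optimal trade-off therefore converges to the curve $e^{-a}+e^{-b}=1$. In this regime, the level that both losses can reach is exactly $\log2$, in place of the constant $1/32$ in the hypotheses of (1). Along the limiting curve, a small train loss $a$ costs a test loss of about $\log(1/a)$. The proofs for this section are in Appendix B.2.

## 5 Attaining the limits from data

The optimal score in Lemma 3.1 depends on $\nu$. We now give two constructions that use only $S$, with proofs in Appendix B.3.

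### 5.1 Mixing with a density estimator

Let $\tilde\nu$ be any estimator of $\nu$ with a finite second moment, and let $\tilde p_t$ be its noised density. Set $s_\lambda(t,\cdot):=\nabla\log(\lambda\hat p_t+(1-\lambda)\tilde p_t)$.

**Proposition 5.1.** *For every non-decreasing $w$,*
$$\mathbb E\big[\widehat{\mathscr L}(s_{1/2},w)+\mathscr L(s_{1/2},w)\big]\le\mathcal R_n(w)+\int\mathbb E\,\mathrm{KL}(p_t\|\tilde p_t)\,\mathrm dw(t).$$
*Moreover, for every dataset and every $\lambda\in(0,1)$,*
$$\widehat{\mathscr L}(s_\lambda,w_{\rm E})\le\log\frac1\lambda,\qquad\mathscr L(s_\lambda,w_{\rm E})\le\log\frac1{1-\lambda}+\mathrm{KL}(p_\epsilon\|\tilde p_\epsilon).$$

For instance, let $\nu=\mathrm N(\mu,\mathrm I_d)$ with $\mu$ unknown, and estimate $\mu$ by the sample mean. The expected KL term is at most $d/(2n)$. With $\epsilon$ fixed, $n=d^2\to\infty$ and $r_T^2/d\to\infty$, this learner attains the whole curve of Proposition 4.3. Such a model still places weight $\lambda$ on noisy copies of the training points, so bounded losses do not exclude memorization.

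### 5.2 Exact interpolation above the threshold

The empirical score has zero train loss. For regular data, its test loss has the optimal order as soon as the threshold of Proposition 4.2 is reached.

**Proposition 5.2.** *Suppose that Assumption 4.1 holds, $r_\epsilon\le1$ and $nr_\epsilon^k\ge1$. Then $\hat s(t,\cdot)=\nabla\log\hat p_t$ satisfies*
$$\mathbb E\mathscr L(\hat s,w_{\rm E})\le\mathbb E\,\mathrm{KL}(p_\epsilon\|\hat p_\epsilon)\lesssim\frac1{nr_\epsilon^k}.$$

## 6 Related works & Conclusion

**Overfitting in diffusion models.** The question and the framework come from Farghly et al. (2026), as does the idea that two small losses force $\hat p_t$ to be close to $p_t$. They measure closeness in total variation, using balls of radius of order $\sigma\sqrt d$. Urfin et al. (2026) and Latourelle-Vigeant et al. (2026) describe what specific models learn, whereas we determine what any score can achieve.

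**Memorization thresholds.** Biroli et al. (2024) locate the collapse of the empirical score by an entropy criterion, and Hunt et al. (2026) develop a mutual information criterion for Bayesian diffusion models. Merger and Goldt (2026) propose local coverage as the quantity that governs memorization. They derive a transition for hard-sphere kernels in a high-dimensional limit. Theorem 3.1 supports this picture with finite-sample bounds for Gaussian noise. Rates of the form $1/(n\sigma^k)$ for the empirical score also appear in the asymptotic analysis of Gabriel et al. (2025).

**Information-theoretic tools.** Approximating $p_t$ by $\hat p_t$ is a soft covering problem, for which exact exponents are known over memoryless channels (Yagli and Cuff, 2019; Yassaee, 2019). Goldfeld et al. (2020) study convergence at a fixed Gaussian noise level. The upper bound in our Lemma B.1 uses a Jensen argument familiar from Hayashi (2006). Kolchinsky and Tracey (2017) place the mutual information $\mathbb E\log L_t$ between $-\mathbb E\log K_{2r_t}(Z)$ and $-\mathbb E\log K_{r_t}(Z)$. Lemma B.2 is a conditional moment version of their comparison, which we need because $\Theta_n$ depends on the whole law of $L_t$. The observation that mixing changes a log-likelihood by only a constant, used in Section 5.1, appears in Theis et al. (2016).

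**Conclusion.** We characterized the least sum of train and test losses in score matching, and with it the sample size at which benign overfitting becomes possible. Two limitations remain. The estimates of $\mathcal R_n(w)$ require a non-decreasing weighting, although Lemma 3.1 does not. Also, our upper bounds use explicit scores and do not show that a given network finds them during training.

## A Additional Technical Background

### A.1 Intrinsic dimensions

The lower Rényi dimension and the lower local dimension are
$$d'=\liminf_{\rho\to0}\frac{\log\mathbb E\,\nu(B(Z,\rho))}{\log\rho},\qquad\underline d_\nu(x)=\liminf_{\rho\to0}\frac{\log\nu(B(x,\rho))}{\log\rho}.$$
The upper local dimension $\overline d_\nu(x)$ uses $\limsup$ instead.

If $\gamma<\gamma'<d'$, Markov's inequality gives $\mathbb P(\nu(B(Z,2^{-j}))>2^{-j\gamma})\le2^{-j(\gamma'-\gamma)}$ for large $j$. The Borel–Cantelli lemma then shows that $\underline d_\nu\ge d'$ almost everywhere.

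For any $\theta\in(0,1)$, splitting the integral that defines $K_r$ gives
$$e^{-1/2}\nu(B(x,r))\le K_r(x)\le\nu(B(x,r^{1-\theta}))+\exp(-r^{-2\theta}/2).\tag{5}$$
Taking expectations and then $\theta$ small shows that $\overline K_r\le r^{d'-o(1)}$.

### A.2 Entropy identities

**Relative de Bruijn identity.** For probability measures $\mu,\mu'$ on $\mathbb R^d$ with finite second moments, $\mathrm{KL}(\mu*g_r\|\mu'*g_r)$ is locally absolutely continuous in $r^2>0$, with derivative $-\frac12\mathscr J(\mu*g_r\|\mu'*g_r)$ (Verdú, 2010). Let $\mu_t,\mu'_t$ be the corresponding noised densities. Rescaling by $\alpha_t$ and using $\frac{\mathrm d}{\mathrm dt}r_t^2=2\alpha_t^{-2}$, we get
$$\int_t^T\mathscr J(\mu_u\|\mu'_u)\,\mathrm du=\mathrm{KL}(\mu_t\|\mu'_t)-\mathrm{KL}(\mu_T\|\mu'_T),\qquad0<t\le T.\tag{6}$$

**Girsanov bound.** Case (iii) of Corollary 3.1 is the only statement that involves the sampler. There, as in Farghly et al. (2026), the sampler is understood to be regular enough for Girsanov's theorem, which gives (Song et al., 2021a, Theorem 1)
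$$\mathrm{KL}(\hat p_\delta\|q_{T-\delta})\le\int_\delta^T\widehat{\mathscr L}(\hat s,t)\,\mathrm dt+\mathrm{KL}(\hat p_T\|q_0).\tag{7}$$

**Jensen–Shannon divergence.** Expanding the logarithms shows that, for any probability law $q$,
$$\lambda\,\mathrm{KL}(\hat p_t\|q)+(1-\lambda)\,\mathrm{KL}(p_t\|q)=\mathrm{JS}_\lambda(t)+\mathrm{KL}(m_t\|q)\ge\mathrm{JS}_\lambda(t).\tag{8}$$
We also have
$$\mathrm{JS}_\lambda(t)=h(\lambda)-\int m_t\,h\Big(\frac{\lambda\hat p_t}{m_t}\Big),\qquad m_t\,h\Big(\frac{\lambda\hat p_t}{m_t}\Big)\le\sqrt{2\lambda(1-\lambda)\,p_t\hat p_t}.\tag{9}$$
The equality is a direct computation. For the inequality, apply $-x\log x\le\sqrt x\,(1-x)$ to $x$ and $1-x$, which gives $h(x)\le\sqrt{2x(1-x)}$.

## B Omitted Proofs

Both $L_t$ and KL divergences are unchanged by the map $x\mapsto x/\alpha_t$. Whenever $t$ is fixed, we therefore write $r=r_t$ and work with
$$Y=Z+r\xi,\qquad p=\nu*g_r,\qquad\hat p=\frac1n\sum_{i=1}^ng_r(\cdot-Z_i),\qquad L=\frac{g_r(Y-Z)}{p(Y)},$$
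where $\xi\sim\mathrm N(0,\mathrm I_d)$ is independent of $(Z,S)$. We set $N=2n-1$, so that $\Theta_n(t)=\mathbb E\frac{L-1}{L+N}$.

### B.1 Omitted proofs of Section 3

#### B.1.1 Proof of Lemma 3.1

At each point, $\nabla\log m_t$ is the average of $\nabla\log\hat p_t$ and $\nabla\log p_t$ with weights $\lambda\hat p_t/m_t$ and $(1-\lambda)p_t/m_t$. Expanding both squares around this average, the cross terms cancel. After integrating in space,
$$\lambda\widehat{\mathscr L}(s,t)+(1-\lambda)\mathscr L(s,t)=\int\|s-\nabla\log m_t\|^2m_t+\lambda\mathscr J(\hat p_t\|m_t)+(1-\lambda)\mathscr J(p_t\|m_t).$$
Since $m_t$ is the noised density of a mixture of the two initial laws, (6) applies to the last two terms. The integral of their sum over $[t,T]$ is $\mathrm{JS}_\lambda(t)-\mathrm{JS}_\lambda(T)$. This proves monotonicity and absolute continuity. Multiplying the display by $w$ and integrating in time gives the identity. ∎

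#### B.1.2 Proof of Theorem 3.1

We first prove two lemmas. The first reduces a sample of size $n$ to a single observation.

**Lemma B.1.** *Let $\ell,\ell_1,\dots,\ell_n$ be i.i.d., bounded and non-negative with mean one. Set $W=\frac1n\sum_i\ell_i$ and $\vartheta=\mathbb E\frac{\ell(\ell-1)}{\ell+N}$. Then*
$$\vartheta\le\mathbb E\frac{(W-1)^2}{W+1}\le2\vartheta .$$

*Proof.* By symmetry, and by Jensen's inequality conditionally on $\ell_1$,
$$\mathbb E\frac W{W+1}=\mathbb E\frac{\ell_1}{W+1}\ge\mathbb E\frac{\ell_1}{(\ell_1+n-1)/n+1}=\mathbb E\frac{n\ell}{\ell+N}.$$
Since $\frac{(W-1)^2}{W+1}=W+1-\frac{4W}{W+1}$, its mean is at most $2\,\mathbb E[\ell(1-\frac{2n}{\ell+N})]=2\vartheta$.

For the lower bound, let $u=\frac{\ell-1}{\ell+N}$. From $\mathbb E[(\ell+N)u]=0$ we get $\mathbb Eu=-\vartheta/N$. Hence
$$\zeta:=\mathbb E[(\ell+N)u^2]=\mathbb E[(\ell-1)u]=\frac{2n\vartheta}N .$$
This shows that $\vartheta\ge0$, and $\vartheta\le1$ because $u\le1$. We may assume $\vartheta>0$.

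Let $f=u+\vartheta/N$, which is centered. Let $f_i$ be its copy built from $\ell_i$, and put $G=\sum_if_i$. By independence, $\mathbb E[(W-1)G]=\zeta$. In
$$\mathbb E[(W-1)G^2]=\frac1n\sum_{i,j,l}\mathbb E[(\ell_i-1)f_jf_l],$$
all factors are centered, so only the terms with $i=j=l$ remain. Therefore
$$\mathbb E[(W+1)G^2]=2n\,\mathbb Ef^2+\mathbb E[(\ell-1)f^2]=\mathbb E[(\ell+N)f^2]=\zeta+\frac{2n\vartheta^2}{N^2}=\zeta\Big(1+\frac\vartheta N\Big).$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E\frac{(W-1)^2}{W+1}\ge\frac{\zeta^2}{\zeta(1+\vartheta/N)}=\frac{2n\vartheta}{N+\vartheta}\ge\vartheta.\qquad∎$$

The second lemma links likelihood ratios to local mass. Given $Y$, let $Z'$ be a conditionally independent copy of $Z$. Set $L'=g_r(Y-Z')/p(Y)$ and $U=(LL')^{-1/2}$. We write $K^\mu_r$ for the local mass of a measure $\mu$.

**Lemma B.2.** *(a) For every probability measure $\mu$, every $x\in\mathbb R^d$ and every $j>0$,*
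$$\mathbb E\Big[\Big(\frac{g_r(r\xi)}{(\mu*g_r)(x+r\xi)}\Big)^j\Big]\le K^\mu_{r/\sqrt{1+j}}(x)^{-j}.$$
*(b) $\mathbb E[U\mid Z]=K_{2r}(Z)$.*

*(c) $\mathbb E L^{-1/2}\le\overline K_{2r}^{1/2}$ and $\mathbb E[(L\,K_{2r}(Z))^{-1/2}]\le1$.*

*Proof.* (a) Denote the ratio by $\Lambda$, and let $K=K^\mu_{r/\sqrt{1+j}}(x)$ and $u=(z-x)/r$. Then
$$\Lambda^{-1}=\int e^{\langle\xi,u\rangle-\|u\|^2/2}\mu(\mathrm dz).$$
Consider the probability measure $\pi(\mathrm dz)=K^{-1}e^{-(1+j)\|u\|^2/2}\mu(\mathrm dz)$, and let $\bar u=\int u\,\mathrm d\pi$. By Jensen's inequality,
$$(\Lambda K)^{-1}=\int e^{\langle\xi,u\rangle+j\|u\|^2/2}\,\mathrm d\pi\ge e^{\langle\xi,\bar u\rangle+j\|\bar u\|^2/2}.$$
Thus $\mathbb E(\Lambda K)^j\le\mathbb Ee^{-j\langle\xi,\bar u\rangle-j^2\|\bar u\|^2/2}=1$.

(b) Given $Z=x$, the pair $(Y,Z')$ has law $g_r(y-x)g_r(y-z)p(y)^{-1}\,\mathrm dy\,\nu(\mathrm dz)$. Hence
$$\mathbb E[U\mid Z=x]=\iint\sqrt{g_r(y-x)g_r(y-z)}\,\mathrm dy\,\nu(\mathrm dz)=\int e^{-\|x-z\|^2/(8r^2)}\nu(\mathrm dz).$$

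(c) Let $f\ge0$ be measurable. By Jensen's inequality and conditional independence,
$$\big(\mathbb E[f(Z)L^{-1/2}]\big)^2\le\mathbb E\big[\mathbb E[f(Z)L^{-1/2}\mid Y]^2\big]=\mathbb E[f(Z)f(Z')U].$$
Using $2f(Z)f(Z')\le f(Z)^2+f(Z')^2$, symmetry and (b), the right side is at most $\mathbb E[f(Z)^2K_{2r}(Z)]$. Take $f=1$ and $f=K_{2r}^{-1/2}$. ∎

*Proof of Theorem 3.1.* **Step 1: the inner bounds in (2).** Let $\chi=(\hat p-p)/(\hat p+p)$. Following Topsøe (2000), we expand
$$2\,\mathrm{JS}_{1/2}(t)=\int\frac{\hat p+p}2\big[(1+\chi)\log(1+\chi)+(1-\chi)\log(1-\chi)\big]=\int(\hat p+p)\sum_{j\ge1}\frac{\chi^{2j}}{2j(2j-1)}.$$
The first coefficient is $1/2$, and the coefficients sum to $\log2$. So $2\,\mathrm{JS}_{1/2}(t)$ lies between $\frac12$ and $\log2$ times $\int(\hat p-p)^2/(\hat p+p)$.

For each $y$, apply Lemma B.1 to $\ell_i=g_r(y-Z_i)/p(y)$, for which $W=\hat p(y)/p(y)$. Integrating against $p(y)\,\mathrm dy$ turns $\vartheta$ into $\Theta_n(t)$, and gives
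$$\Theta_n(t)\le\mathbb E\int\frac{(\hat p-p)^2}{\hat p+p}\le2\Theta_n(t).$$

**Step 2: the last bound in (2).** The map $x\mapsto\frac{x-1}{x+N}$ is concave and increasing on $\mathbb R_+$. Lemma B.2(a) gives $\mathbb E[L\mid Z]\le1/K_{r/\sqrt2}(Z)$. By Jensen's inequality given $Z$, we obtain $\Theta_n(t)\le\Phi_n(r/\sqrt2)$.

**Step 3: the first bound in (2).** Write
$$\varphi_n(u)=\psi(u)+\frac{1-u}{N+1},\qquad\psi(u)=\frac{N(1-u)^2}{(N+1)(1+Nu)}\ge0.$$
Both $\varphi_n$ and $\psi$ are convex on $\mathbb R_+$. Let $V=1/L$ and $V'=1/L'$, which have the same law. Since $\mathbb EV=\iint p(y)\,\mathrm dy\,\nu(\mathrm dx)=1$, we have $\Theta_n(t)=\mathbb E\psi(V)$. By Lemma B.2(b) and Jensen's inequality,
$$\Phi_n(2r)\le\mathbb E\varphi_n(U)=\mathbb E\psi(U)+\frac{1-\mathbb EU}{N+1}.$$
The point $U=\sqrt{VV'}$ lies between $V$ and $V'$. Hence $\psi(U)\le\psi(V)+\psi(V')$ and $\mathbb E\psi(U)\le2\Theta_n(t)$.

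Next, $\mathbb EU=\mathbb E[\mathbb E[\sqrt V\mid Y]^2]\ge(\mathbb E\sqrt V)^2\ge2\,\mathbb E\sqrt V-1$. Therefore
$$1-\mathbb EU\le\mathbb E(1-\sqrt V)^2\le\mathbb E\frac{(1-V)^2}{1+V}\le\mathbb E\frac{N(1-V)^2}{1+NV}=(N+1)\Theta_n(t).$$
Altogether, $\Phi_n(2r)\le3\Theta_n(t)$.

**Step 4: proof of (3).** Lemma 3.1 with $\lambda=1/2$ gives $\mathcal R_n(w)=-2\,\mathbb E\int_\epsilon^Tw\,\mathrm{JS}'_{1/2}$. For any non-increasing, absolutely continuous $F$, Fubini's theorem gives
$$-\int_\epsilon^Tw(t)F'(t)\,\mathrm dt=\int F\,\mathrm dw-w(T)F(T).\tag{10}$$
This proves the identity in (3).

Finally, apply (8) at time $T$ with $q=\mathrm N(\alpha_T\mathbb EZ,\sigma_T^2\mathrm I_d)$. We have $\mathrm{KL}(p_{T|0}(\cdot|x)\|q)=\|x-\mathbb EZ\|^2/(2r_T^2)$, so convexity of KL yields
$$\mathbb E\,\mathrm{JS}_\lambda(T)\le\frac v{2r_T^2}\qquad\text{for all }\lambda\in(0,1).\tag{11}$$
In particular, $J_n(T)\le v/r_T^2$. ∎

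#### B.1.3 Proof of Proposition 3.1

By rescaling $\nu$, we may assume $r=1$.

**Case 1** ($c<2$). Let $\nu$ be uniform on $\{-a,a\}^d$. On the support, $K_c=e^{-dR_1}$, where
$$R_1=\log2-\log(1+e^{-2a^2/c^2})\ge\log2-e^{-2a^2/c^2}.$$
The variable $\log L$ is a sum of $d$ i.i.d. integrable terms with mean
$$R_0=\log2-\mathbb E\log(1+e^{-2a^2-2a\xi_1})\le\log2-\log2\cdot\mathbb P(\xi_1\le-a).$$
Here $R_0\ge0$, since it is a mutual information. As $\mathbb P(\xi_1\le-a)=e^{-(1+o(1))a^2/2}$ and $2/c^2>1/2$, we can fix $a$ so large that $R_0<R_1$.

Choose $R\in(R_0,R_1)$, set $n=\lceil e^{dR}\rceil$ and let $d\to\infty$. Then $nK_c\to0$, so $\Phi_n(c)\to1$. By the law of large numbers, $L/n\to0$ in probability. Hence $J_n(t)\le2\log2\;\mathbb E\frac L{L+n}\to0$.

**Case 2** ($c>1/\sqrt2$). Let $d=1$, and let $\nu$ give mass $\theta$ to $a$ and mass $1-\theta$ to $0$. Then $L$ is bounded. As $n\to\infty$, we have $2n\Theta_n(t)\to\mathbb EL-1$ and $2n\Phi_n(c)\to\mathbb E[1/K_c(Z)]-1$.

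Now let $\theta\to0$, so that $p\to g_1$ pointwise. We have
$$\mathbb EL-1=\iint\frac{(g_1(y-x)-p(y))^2}{p(y)}\,\mathrm dy\,\nu(\mathrm dx).$$
Keeping only the atom at $a$ and using Fatou's lemma gives $\liminf\theta^{-1}(\mathbb EL-1)\ge e^{a^2}-1$.

With $\beta=e^{-a^2/(2c^2)}$, we have $K_c(0)=1-\theta+\theta\beta$ and $K_c(a)=\theta+(1-\theta)\beta$. Thus $\theta^{-1}(\mathbb E[1/K_c(Z)]-1)\to\beta^{-1}-\beta$. By (2), the supremum of $J_n(t)/\Phi_n(c)$ is at least $\frac12(e^{a^2}-1)e^{-a^2/(2c^2)}$. This is unbounded in $a$, because $2c^2>1$. ∎

#### B.1.4 Proof of Corollary 3.1

Since $w\ge w(\delta)$ on $[\delta,T]$, we have $\mathbb E\int_\delta^T\widehat{\mathscr L}(\hat s,t)\,\mathrm dt\le a$. In cases (i) and (ii), we also have $\mathbb E\int_\delta^T\mathscr L(\hat s,t)\,\mathrm dt\le b$. Lemma 3.1 with the weighting $\mathbf 1_{[\delta,T]}$ then gives $J_n(\delta)\le a+b+J_n(T)\le\eta$. In case (iii), the bound $J_n(\delta)\le\eta$ follows from (7) and from (8) with $q=q_{T-\delta}$.

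Write $K=\overline K_{2r_\delta}$. By convexity of $\varphi_n$ and (2), we have $\varphi_n(K)\le\Phi_n(2r_\delta)\le6\eta$. This means that $1-K\le6\eta(1-K)+12\eta nK$, which rearranges to (4). ∎

### B.2 Omitted proofs of Section 4

We will use the following estimate twice. For a deterministic Borel set $G$, subadditivity of the square root gives
$$\mathbb E\int_G\sqrt{p\hat p}\le\sqrt n\;\mathbb E\int_G\sqrt{p(y)g_r(y-Z)}\,\mathrm dy=\sqrt n\;\mathbb E[L^{-1/2}\mathbf 1_G(Y)].\tag{12}$$

#### B.2.1 Proof of Proposition 4.1

Let $r=r_\epsilon$, so that $n=r^{-\gamma+o(1)}$. Local masses are positive, so (2) and dominated convergence give $J_n(T)\to0$. By (3), it suffices to study $J_n(\epsilon)$.

If $\overline d_\nu(x)<\gamma$, then $nK_{r/\sqrt2}(x)\to\infty$ by (5). Since $0\le\varphi_n\le1$ on $[0,1]$, the upper bound follows from (2) and dominated convergence.

For the lower bound, fix $\gamma<\gamma_1<\gamma_2$ and let $G=\{y:r^dp(y)\le r^{\gamma_1}\}$. By (9), $2\,\mathrm{JS}_{1/2}(\epsilon)$ is the integral of the non-negative function $(p+\hat p)\big(\log2-h(\frac{\hat p}{p+\hat p})\big)$. Restrict this integral to $G$, and use (9), (12) and $\mathbb E\hat p=p$ to get
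$$J_n(\epsilon)\ge2\log2\;\mathbb P(Y\in G)-\sqrt{2n}\;\mathbb E[L^{-1/2}\mathbf 1_G(Y)].$$
Note that $L=g_1(\xi)/(r^dp(Y))$. On $\{Y\in G\}$ we have $L\ge g_1(\xi)r^{-\gamma_1}$. The subtracted term is therefore at most $\sqrt{2nr^{\gamma_1}}\int\sqrt{g_1}$, which tends to zero.

On $\{Y\notin G\}$ we have $L\le r^{-\gamma_1}$, because $g_1\le1$. By Markov's inequality and Lemma B.2(c),
$$\begin{aligned}\mathbb P(Y\notin G)&\le\mathbb P(K_{2r}(Z)>r^{\gamma_2})+\mathbb P(LK_{2r}(Z)\le r^{\gamma_2-\gamma_1})\\&\le\mathbb P(K_{2r}(Z)>r^{\gamma_2})+r^{(\gamma_2-\gamma_1)/2}.\end{aligned}$$
If $\underline d_\nu(x)>\gamma_2$, then (5) with $\theta$ small shows that $K_{2r}(x)\le r^{\gamma_2}$ for all small $r$. Hence $\liminf\mathbb P(Y\in G)\ge\nu(\underline d_\nu>\gamma_2)$. Let $\gamma_2\downarrow\gamma$. ∎

#### B.2.2 Proof of Proposition 4.2

Let $x$ lie in the support. The bound $\nu(B(x,\rho))\le A\rho^k$ holds trivially for $\rho>1$, and $K_r(x)=\int_0^\infty\nu(B(x,ru))\,ue^{-u^2/2}\,\mathrm du$. Together with (5) and the diameter bound, this gives
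$$(r\wedge1)^k\lesssim K_r(x)\lesssim r^k,\qquad1-K_r(x)\le\frac1{2r^2}.\tag{13}$$
Choose $r_\star\in(0,1)$, depending only on $k$ and $A$, such that $K_{2r_\star}\le1/2$ on the support. Let $F(r)=1\wedge(nr^k)^{-1}$. By (2) and (13),

- $J_n(t)\gtrsim F(r_t)$ if $r_t\le r_\star$;
- $J_n(t)\lesssim F(r_t)$ if $r_t\le1$;
- $J_n(t)\lesssim1/(nr_t^2)$ if $r_t\ge1$.

We take $c\le r_\star$. Then $\sigma_\epsilon\asymp r_\epsilon$, and for both weightings the terminal term in (3) is $\lesssim c^2/n$.

**ELBO weighting.** Here $\int J_n\,\mathrm dw_{\rm E}=J_n(\epsilon)\asymp F(r_\epsilon)\ge1/n$. For $c$ small enough, the terminal term is at most half of $J_n(\epsilon)$, and the claim follows.

**Variance weighting.** We have $\sigma_t^2=r_t^2/(1+r_t^2)$. In the variable $r$, the measure $\mathrm dw_{\rm V}$ has an atom $\sigma_\epsilon^2$ at $r_\epsilon$ and density $2r(1+r^2)^{-2}$. For $u\in[r_\epsilon,1]$, let
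$$M(u)=r_\epsilon^2F(r_\epsilon)+\int_{r_\epsilon}^u2rF(r)\,\mathrm dr .$$
The three estimates above give $M(r_\star)\lesssim\int J_n\,\mathrm dw_{\rm V}\lesssim M(1)+1/n$.

The ratio $M(u)/u^2$ is a running average of the non-increasing function $F$. Hence $M(r_\star)\ge r_\star^2M(1)$ and $M(1)\ge F(1)=1/n$. For small $c$, it follows that $\mathcal R_n(w_{\rm V})\asymp M(1)$. Finally, with $\rho=r_\epsilon\vee n^{-1/k}\asymp\rho_n$,
$$M(1)=\frac1n\Big(\rho^{2-k}+2\int_\rho^1r^{1-k}\,\mathrm dr\Big),$$
which has the stated order in each of the three cases. ∎

#### B.2.3 Proof of Proposition 4.3

The inequality is trivial if $a$ or $b$ is infinite. Otherwise, combine (9), (12) with $G=\mathbb R^d$, and Lemma B.2(c). Since $2\lambda(1-\lambda)\le1/2$,
$$\mathbb E\,\mathrm{JS}_\lambda(\epsilon)\ge h(\lambda)-\sqrt{n\overline K_{2r_\epsilon}/2}.$$
Lemma 3.1 and (11) then give $h(\lambda)-\lambda a-(1-\lambda)b\le\Delta$ for all $\lambda$. At $\lambda=e^{-a}/(e^{-a}+e^{-b})$, the left side equals $\log(e^{-a}+e^{-b})$.

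For the converse, (6) bounds the two losses of $\nabla\log m_t$ by $\mathrm{KL}(\hat p_\epsilon\|m_\epsilon)\le\log\frac1\lambda$ and $\mathrm{KL}(p_\epsilon\|m_\epsilon)\le\log\frac1{1-\lambda}$. ∎

### B.3 Omitted proofs of Section 5

#### B.3.1 Proof of Proposition 5.1

Let $\tilde m_t=\lambda\hat p_t+(1-\lambda)\tilde p_t$, and first take $\lambda=1/2$. By Lemma 3.1, the sum of the losses of $s_{1/2}$ exceeds its minimum by $2\int_\epsilon^Tw(t)\mathscr J(m_t\|\tilde m_t)\,\mathrm dt$. By (6) and (10), this excess is at most $2\int\mathrm{KL}(m_t\|\tilde m_t)\,\mathrm dw(t)$. Joint convexity gives $\mathrm{KL}(m_t\|\tilde m_t)\le\frac12\mathrm{KL}(p_t\|\tilde p_t)$. Taking expectations proves the first claim.

For general $\lambda$, (6) bounds the two ELBO losses by $\mathrm{KL}(\hat p_\epsilon\|\tilde m_\epsilon)$ and $\mathrm{KL}(p_\epsilon\|\tilde m_\epsilon)$. The second claim follows from $\tilde m_\epsilon\ge\lambda\hat p_\epsilon$ and $\tilde m_\epsilon\ge(1-\lambda)\tilde p_\epsilon$. ∎

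#### B.3.2 Proof of Proposition 5.2

The first inequality follows from (6). Let $r=r_\epsilon$, $\ell_i=g_r(Y-Z_i)/p(Y)$ and $W=\frac1n\sum_i\ell_i$. Then $\mathbb E\,\mathrm{KL}(p\|\hat p)=\mathbb E[W-1-\log W]$. The integrand is at most $2(W-1)^2$ if $W\ge1/2$, and at most $\log(1/W)$ otherwise. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathrm{KL}(p\|\hat p)\le2\,\mathbb E(W-1)^2+\mathbb P(W<\tfrac12)^{1/2}\,\big(\mathbb E[(0\vee\log(1/W))^2]\big)^{1/2}.\tag{14}$$

**Step 1: variance and lower tail.** Given $Y$, the $\ell_i$ are i.i.d. with mean one and second moment $Q=\mathbb E[L\mid Y]$. Lemma B.2(a) with $j=2$ and (13) give $\mathbb EQ^2\le\mathbb EL^2\lesssim r^{-2k}$. Hence $\mathbb E(W-1)^2\le\mathbb EQ/n\lesssim(nr^k)^{-1}$.

Since $\ell_1\ge0$, we have $\mathbb E[e^{-\theta\ell_1}\mid Y]\le e^{-\theta+\theta^2Q/2}$ for $\theta\ge0$. Chernoff's bound with $\theta=1/(2Q)$ gives
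$$\mathbb P(W<\tfrac12\mid Y)\le e^{-n/(8Q)}\le64Q^2/n^2 .$$
Therefore $\mathbb P(W<\frac12)^{1/2}\lesssim(nr^k)^{-1}$.

**Step 2: the logarithmic moment.** Let $\widehat L=g_r(Y-Z)/\hat p(Y)$ and $\widehat K=\frac1n\sum_ie^{-\|Z-Z_i\|^2/r^2}$. Then
$$\frac1W=(\widehat L\widehat K)\cdot\frac1{LK_{2r}(Z)}\cdot\frac{K_{2r}(Z)}{\widehat K}.$$
Apply Lemma B.2(a) with $j=1$ to the empirical measure, conditionally on $(S,Z)$. It shows that the first factor exceeds $e^u$ with probability at most $e^{-u}$. By Lemma B.2(c), the second factor exceeds $e^u$ with probability at most $e^{-u/2}$.

For the third factor, fix $\rho\ge1$ and condition on $Z$. If $\rho r\le1$, the number of training points in $B(Z,\rho r)$ is binomial with mean at least $n(\rho r)^k/A\ge\rho^k/A$. By Chernoff's bound, this number is at least $nr^k/(2A)$ with probability at least $1-e^{-\rho^k/(8A)}$. If $\rho r>1$, the ball contains all $n$ points, so the same conclusion holds. On this event $\widehat K\ge e^{-\rho^2}r^k/(2A)$, and by (13) the third factor is $\lesssim e^{\rho^2}$.

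The positive parts of the logarithms of all three factors thus have second moments $\lesssim1$. Substituting this and Step 1 into (14) completes the proof. ∎
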